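# A Short Proof of Mangasarian's Global Error Bound for Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian bounded the distance from a feasible point $x$ to the solution set of a solvable monotone affine variational inequality by a constant multiple of $(1+\|y(x)\|)\|r(x)\|$, where $y(x)$ is the gradient projection step from $x$ and $r(x)=x-y(x)$. We give a short proof that uses no earlier error bound. The optimality conditions of the projection are made homogeneous, and the largest possible exact solution is subtracted from them. The proof needs only solvability, covers nonmonotone problems and infeasible points, and gives an explicit constant. One further step yields the local bound of Robinson and of Luo and Tseng, with an explicit radius.

## 1. Introduction

Let $M$ be a real $n\times n$ matrix and $A$ a real $m\times n$ matrix, with $m=0$ allowed. The affine variational inequality asks for an $\bar x\in X$ such that

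$$(x-\bar x)^T(M\bar x+q)\ge 0\qquad \forall x\in X:=\{x\mid Ax\ge b,\ x\ge 0\}. \tag{1.1}$$

We assume throughout that its solution set $\bar X$ is nonempty. Writing $(\cdot)^+$ for the orthogonal projection on $X$, put

$$y(x):=(x-Mx-q)^+,\qquad r(x):=x-y(x). \tag{1.2}$$

Pang [11] showed that a multiple of $\|r(x)\|$ bounds the error globally in the strongly monotone case. This fails for general monotone problems [10], and Luo and Tseng [7] characterized when it holds within a class of them. Mangasarian [8, Theorem 3.3] showed that one extra factor repairs the bound: if $M$ is positive semidefinite, there is an $\alpha>0$ such that

$$\operatorname{dist}(x,\bar X)\le \alpha\,(1+\|y(x)\|)\,\|r(x)\|\qquad \forall x\in X. \tag{1.3}$$

His proof combines two substantial results. One is the Mangasarian–Shiau bound for monotone linear complementarity problems [10]. The other is the local bound of Luo and Tseng [6], which says that $\operatorname{dist}(x,\bar X)$ is at most a multiple of $\|r(x)\|$ whenever $\|r(x)\|$ is below some $\epsilon>0$.

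The shortest route to (1.3) that we know from existing results uses only the local bound, together with the triangle inequality for $\|r(x)\|\ge\epsilon$. That route does not need monotonicity either, but it leaves all the work in the local bound. The usual proof of the latter, through Robinson's theorem on polyhedral multifunctions [13], has three parts. The graph of $r$ is cut into polyhedra. Hoffman's theorem [4], or an equivalent, is applied on the pieces where $r$ has a zero. A separate argument then keeps $\|r\|$ away from zero on the other pieces. Recent accounts are [3, Theorem 4] and [5].

The proof given here needs none of these parts, and it does not separate small residuals from large ones. Its only outside ingredients are the optimality conditions for a linear program and for a projection. We attach a coordinate $t=1$ to the optimality conditions of $y(x)$ and split the resulting nonnegative vector into an exact solution of the homogeneous system and a small remainder. Complementarity survives because coordinates only decrease. The same splitting writes $1=t'+t''$, and (1.3) is obtained by adding two obvious estimates with the weights $t'$ and $t''$.

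The tools have a history. The reformulation in Proposition 2.2 is that of [8], apart from the coordinate $t$, and homogenizing a complementarity problem is a familiar device (see, for example, [1]). Lemma 2.1, which we prove in full, is a Hoffman-type statement. It is related to Rockafellar's conformal decomposition [14] and its use in sensitivity analysis [2], and its constant is the reciprocal of a Hoffman constant in the form given by Peña, Vera and Zuluaga [12, formula (3)]. Our contribution is the argument of Section 3, which derives (1.3) from a single use of this lemma.

Section 2 contains the lemma and the reformulation. Section 3 proves the global bound (Theorem 3.1) and then the local one (Theorem 3.2). Section 4 comments on the constants and on sharpness.

Our notation is as follows. The Euclidean norm and the matrix norm it induces are written $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute values of the coordinates. Inequalities between vectors are coordinatewise, and $I$ is an identity matrix. Since $\bar X$ is closed, the distance $\operatorname{dist}(x,\bar X)$ is attained.

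## 2. Preliminary Background: Splitting a Nonnegative Vector

For a nonzero matrix $B$, consider the distances from the origin to the convex hulls of the nonempty sets of columns of $B$. There are finitely many of them. Let $\delta(B)$ be the smallest one that is positive.

**2.1 Lemma** (Splitting) *Let $B$ be a nonzero matrix. Every vector $\xi\ge0$ can be written as $\xi=\xi'+\xi''$ with*

$$\xi'\ge0,\qquad \xi''\ge0,\qquad B\xi'=0,\qquad \delta(B)\,\|\xi''\|_1\le\|B\xi\|. \tag{2.1}$$

**Proof** Let $\xi'$ maximize $\|\xi'\|_1$ over the compact set $\{\xi'\mid 0\le\xi'\le\xi,\ B\xi'=0\}$, which contains $0$. Put $\xi'':=\xi-\xi'$. We may assume $\xi''\ne0$. Let $C$ be the convex hull of the columns of $B$ indexed by the support of $\xi''$.

If $0\in C$, then $Bd=0$ for some nonzero $d\ge0$ whose support lies in that of $\xi''$. For small $\epsilon>0$, the vector $\xi'+\epsilon d$ then contradicts maximality. So $0\notin C$, and every point of $C$ has norm at least $\delta(B)$. One such point is $B\xi''/\|\xi''\|_1=B\xi/\|\xi''\|_1$. ∎

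From now on, let $k:=n+m$ and

$$N:=\begin{pmatrix}M&-A^T\\ A&0\end{pmatrix},\qquad p:=\begin{pmatrix}q\\-b\end{pmatrix},\qquad B:=\begin{bmatrix}N&-I&p\end{bmatrix},\qquad \delta:=\delta(B). \tag{2.2}$$

Thus $B\xi=Nz-w+tp$ for $\xi=(z,w,t)\in R^k\times R^k\times R$. We call $\xi$ *complementary* if $\xi\ge0$ and $z^Tw=0$. If $\xi$ is complementary, so is every nonnegative vector whose support lies in that of $\xi$.

**2.2 Proposition** (Homogeneous optimality conditions)

(a) *If $\xi=(z,w,t)$ is complementary, $B\xi=0$ and $t>0$, then the first $n$ coordinates of $z/t$ form a solution of* (1.1).

(b) *For each $x\in R^n$ there is a complementary $\xi=(z,w,1)$ whose first $n$ coordinates are $y(x)$ and which satisfies*

$$B\xi=\begin{pmatrix}(I-M)r(x)\\0\end{pmatrix}. \tag{2.3}$$

**Proof** By linear programming duality, a point $y$ minimizes the linear function with coefficient vector $c$ over $X$ if and only if, for some $u\in R^m$,

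$$z:=\begin{pmatrix}y\\u\end{pmatrix}\ge0,\qquad w:=\begin{pmatrix}c-A^Tu\\Ay-b\end{pmatrix}\ge0,\qquad z^Tw=0. \tag{2.4}$$

For (a), divide $\xi$ by $t$. This gives (2.4) with $c=My+q$, so $y$ solves (1.1).

For (b), the projection $y=y(x)$ minimizes over $X$ the linear function with coefficient vector

$$c=y-(x-Mx-q)=My+q-(I-M)r(x).$$

The vectors $z$ and $w$ of (2.4) then satisfy (2.3). ∎

## 3. Error Bounds for the Affine Variational Inequality

**3.1 Theorem** (Global error bound) *Let* (1.1) *be solvable, with $M$ arbitrary, and let $\rho$ be the least norm of a solution. For each $x\in R^n$,*

$$\operatorname{dist}(x,\bar X)\le\|r(x)\|+\frac{\max\{1,\ \rho+2\|y(x)\|\}}{\delta}\,\|(I-M)r(x)\|. \tag{3.1}$$

*In particular,* (1.3) *holds on all of $R^n$ with*

$$\alpha:=1+\frac{\max\{2,\rho\}\,\|I-M\|}{\delta}. \tag{3.2}$$

**Proof** Write $y:=y(x)$ and $D:=\operatorname{dist}(y,\bar X)$. Take $\xi$ from Proposition 2.2(b) and split it by Lemma 2.1 into $\xi'=(z',w',t')$ and $\xi''=(z'',w'',t'')$. Let $y'$ and $y''$ be the first $n$ coordinates of the two parts. Then $\xi'$ is complementary, $B\xi'=0$, and

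$$y'+y''=y,\qquad t'+t''=1,\qquad \|y''\|+t''\le\|\xi''\|_1\le\frac{\|(I-M)r(x)\|}{\delta}. \tag{3.3}$$

If $t'>0$, then $y'/t'\in\bar X$ by Proposition 2.2(a). Hence

$$t'D\le\|t'y-y'\|=\|y''-t''y\|\le\|y''\|+t''\|y\|,$$

and these inequalities are trivially true if $t'=0$. Comparing $y$ with a solution of least norm gives

$$t''D\le t''(\rho+\|y\|).$$

Adding the two estimates, we obtain

$$D\le\|y''\|+t''(\rho+2\|y\|)\le\max\{1,\ \rho+2\|y\|\}\,(\|y''\|+t'').$$

Now (3.1) follows from (3.3) and $\operatorname{dist}(x,\bar X)\le\|r(x)\|+D$. The constant (3.2) comes from $\max\{1,\rho+2\|y\|\}\le\max\{2,\rho\}(1+\|y\|)$. ∎

This completes the proof of Mangasarian's theorem. The local bound of [6, 13], which was an input in [8], can now be obtained from a second use of the lemma.

**3.2 Theorem** (Local error bound with explicit radius) *Let* (1.1) *be solvable, with $M$ arbitrary. For each $x\in R^n$ such that $\|(I-M)r(x)\|<\delta$,*

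$$\operatorname{dist}(x,\bar X)\le\|r(x)\|+\frac{\max\{1,\ \|p\|/\delta\}}{\delta}\,\|(I-M)r(x)\|. \tag{3.4}$$

**Proof** Keep the notation of the preceding proof. By (3.3) we have $t''<1$, so $t'>0$. The nonnegative vector $\eta:=(z'/t',\,w'/t',\,0)$ satisfies $B\eta=-p$. Lemma 2.1 applied to $\eta$ gives a remainder $\eta''=(\hat z,\hat w,0)$ with

$$0\le\eta''\le\eta,\qquad B\eta''=-p,\qquad \|\eta''\|_1\le\|p\|/\delta.$$

Let $\hat y$ be its first $n$ coordinates. The vector $\xi'+t''(\hat z,\hat w,1)$ is nonnegative, its support lies in that of $\xi$, it is annihilated by $B$, and its last coordinate is $1$. By Proposition 2.2(a), $y'+t''\hat y\in\bar X$. Therefore

$$D\le\|y''-t''\hat y\|\le\|y''\|+t''\|p\|/\delta,$$

and (3.4) follows from (3.3) as before. ∎

## 4. Concluding Remarks

The constant in Theorem 3.1 can be expressed in the data alone. Run the last proof at a solution $x$, where $r(x)=0$. Proposition 2.2(a), applied to $(\hat z,\hat w,1)$, shows that $\hat y\in\bar X$. Hence $\rho\le\|p\|/\delta$. We do not claim that $\delta$ is easy to compute.

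Theorem 3.1 also gives the two intermediate bounds of [8], with the constant (3.2) in place of the constants used there. The first of these [8, Theorem 3.1] has an additional term $\|r(x)\|^{1/2}$, and the second [8, Theorem 3.2] assumes a nondegenerate solution. We make no numerical comparison between (3.2) and those constants.

Used together, (3.4) and (3.1) form a global bound that reduces to a constant multiple of $\|r(x)\|$ for small residuals. A bound with this property was asked for in [8]. Its existence already follows from the local bound, so what is added here is the explicit constants. Other combinations of local and global residuals, for linear complementarity problems, are studied by Mangasarian and Ren [9].

Finally, a monotone example shows the limits of both theorems. Take $n=1$, $m=0$, $M=0$ and $q=1$. Then $\bar X=\{0\}$, $B=[\,0\ \ {-1}\ \ 1\,]$ and $\delta=1$. For every $x\ge1$,

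$$r(x)=1,\qquad y(x)=x-1,\qquad \operatorname{dist}(x,\bar X)=(1+|y(x)|)\,|r(x)|.$$

Thus the linear growth in $\|y(x)\|$ in (1.3) cannot be reduced in general, and the strict inequality in the hypothesis of Theorem 3.2 cannot be weakened to $\|(I-M)r(x)\|\le\delta$.
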